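# Credit Assignment with an Unreliable Localizer: Resets Shorten the Horizon to 1/α

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reset-based post-training asks a language model where a failed solution first went wrong and resamples from there. The answer is often incorrect, and we determine how accurate it must be. Suppose the localizer names the first error with probability at least $\alpha$ and is otherwise adversarial. With $A$ actions, horizon $H$, and $k=\min\{H,\lfloor1/\alpha\rfloor\}$, finding a correct solution takes $\Theta((H-k+1)A^k)$ rollouts in the worst case. Any constant accuracy therefore makes the cost linear in the horizon. In arbitrary stochastic MDPs, $(AH/\varepsilon)^{O(k)}\log|\Pi|$ rollouts suffice, up to logarithmic factors, to learn an $\varepsilon$-optimal policy from any class $\Pi$ that contains an optimal policy. Resets are essential. Reasoning tasks can be learned without them when $\alpha>1/2$, but at $\alpha=1/2$ learning without them can require $\exp(\Omega(H^{1/3}))$ episodes.

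## 1 Introduction

An outcome reward says that a long solution failed without saying where. Self-Reset Policy Optimization (SRPO; Samanta et al., 2026a) has the model name its own first mistake and then trains on continuations resampled from that point. The accompanying theory treats one step of Conservative Policy Iteration (Kakade and Langford, 2002) with an exact oracle for improvable states. The localizer in the experiments is far from exact: it errs in both directions and overshoots about half the time. The authors identify its quality as the main obstacle to further gains.

This leaves a basic question. Can a localizer that is usually wrong make an exponentially hard task learnable? Voting over repeated calls helps when the right answer has a majority. Below that point, the localizer can blame a correct step more often than the real error, on every attempt.

> **Unreliable localization with resets.** A localizer of accuracy $\alpha$ can keep at most $1/\alpha$ steps of a trajectory under suspicion. Resets let the learner explore alternatives at just those steps. The exponent of the search falls from $H$ to $1/\alpha$.

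**Contributions.**

1. *The price of inaccuracy.* We determine the rollout complexity of solving a reasoning problem, up to an absolute constant, for every $A$, $H$, and $\alpha$ (Theorem 1).
2. *Global optimality.* In every finite-horizon MDP, resets and any constant accuracy give polynomial sample complexity under policy realizability alone (Theorem 2).
3. *The need for resets.* Without resets, learning to reason has a sharp threshold at $\alpha=1/2$ (Theorem 3).
4. *Other feedback.* For any promise relating feedback to the position of the first error, one integer determines the rollout complexity up to a factor $2H$ (Theorem 4).

## 2 Preliminaries

Consider an MDP $(\mathcal X,\mathcal Y,P,r,H,\mu)$ with an arbitrary state space and $A=|\mathcal Y|\ge2$ actions. Rewards are nonnegative and sum to at most $1$ along every trajectory. Write $J(\pi)$ for expected return, $J^*$ for its optimum, and $V_h^*,Q_h^*$ for the optimal value functions. The *gap* of an action is $\Delta_h(x,y)=V_h^*(x)-Q_h^*(x,y)$.

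Fix a tolerance $\tau\in[0,1)$. An *error* is a step with gap greater than $\tau$, and $\ell(\xi)$ is the first error of a trajectory $\xi$. Trajectories may start at any visited state and end at time $H$.

A *reset* returns to a previously visited state. A *rollout* is one run to the horizon, and an *episode* is a rollout from a fresh draw of $\mu$. A finite class $\Pi$ of deterministic policies is *realizable* if some $\pi^*\in\Pi$ has zero gap at every state.

In a *Thought MDP* (Samanta et al., 2026b), the state is the prompt together with the actions so far, and the only reward is a binary verdict on the complete trace. A prefix is *clean* if it has a rewarded completion. We assume every prompt is clean. A failed trace then has exactly one error, the step at which its prefix stops being clean. There may be any number of correct solutions.

## 3 From Exact to Unreliable Localization

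### 3.1 Learning with an α-Accurate Localizer

**Formalizing the localizer.** A localizer assigns to each trajectory a distribution on $[H]$. The learner may call it on any trajectory it has generated, and each call returns an independent draw. It is *$\alpha$-accurate* if it puts mass at least $\alpha$ on $\ell(\xi)$ whenever $\xi$ has an error. Nothing else is assumed about it. Throughout,
$$k=\min\{H,\lfloor1/\alpha\rfloor\}.$$

Our upper bounds use $O(\gamma^{-2}\log(N/\delta))$ localizer calls per rollout, where $N$ is the rollout budget and $\gamma=\alpha-1/(k+1)$. They use none if $k=H$. Our lower bounds allow unlimited calls.

**Main guarantees.** The first theorem concerns a single problem and needs no policy class.

**Theorem 1 (Solving one prompt).** *Consider Thought MDPs with resets and an $\alpha$-accurate localizer.*

*a) With probability at least $1-\delta$, Algorithm 1 finds a rewarded trace within $(H-k+1)A^k$ rollouts.*

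*b) If an algorithm executes a rewarded trace within $N$ rollouts with probability at least $1/2$ on every instance, then $N\ge(H-k+1)A^k/8$.*

For fixed $A$, polynomial cost is thus possible exactly when $\alpha=\Omega(1/\log H)$. Choosing a step uniformly at random has accuracy $1/H$, at which the bound is $A^H$.

**Theorem 2 (Arbitrary MDPs).** *In any MDP with resets and an $\alpha$-accurate localizer, each of the following can be achieved with probability at least $1-\delta$.*

*a) For any visited state and any action, $(AH/\varepsilon)^{O(k)}\log(2/\delta)$ rollouts give an estimate satisfying*
$$Q_h^*(x,y)-H\tau-\varepsilon\le\hat Q\le Q_h^*(x,y)+\varepsilon.$$

*b) Given a realizable class $\Pi$, one can learn a policy with*
$$J(\hat\pi)\ge J^*-\varepsilon-2H^2\tau$$
*from $(AH/\varepsilon)^{O(k)}\log|\Pi|$ rollouts, up to factors polylogarithmic in $\log|\Pi|$ and $1/\delta$. Running $\hat\pi$ requires neither resets nor the localizer.*

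No coverage, minimum gap, or value-function class is assumed. The next theorem shows that resets cannot be dropped.

**Theorem 3 (Resets become necessary at accuracy one half).** *Consider Thought MDPs with a realizable class $\Pi$.*

*a) With probability at least $1-\delta$, a policy with $J(\hat\pi)\ge1-\varepsilon$ can be learned from $\tilde O(A\log|\Pi|/\varepsilon)$ episodes and at most $(k-1)HA^k\ln|\Pi|$ further rollouts with resets. For $\alpha>1/2$, no resets are used.*

*b) For every integer $n\ge1$ there is a class $\Pi$ with $H=\Theta(n^3)$, $A=4H$, and $\log|\Pi|=O(H\log H)$ for which the following holds. For every learner that uses no resets and at most $2^{n/2}-1$ episodes, some realizable instance with a $\frac12$-accurate localizer has $J^*=1$ and*
$$\mathbb E\,J(\hat\pi)\le(2n+5)\,2^{-n/2}.$$

With resets, the instances in part (b) are learned to constant accuracy from $\tilde O(H^4)$ rollouts. The lower bound also covers learners that draw groups of rollouts from one initial state, if the random choice of prompt is moved into an added first transition.

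### 3.2 Why Does Accuracy Set the Exponent?

Repeated calls produce a list of at most $k$ steps that contains the first error. A step's presence on the list proves nothing. Its absence proves a conditional fact: *if everything before this step was error-free, then so is this step.* That fact stays true whatever the localizer says later.

The localizer can withhold this fact only by listing the step on every continuation. Doing so occupies one of its $k$ slots, so the remaining problem is one with $k-1$ slots. The learner consequently faces at most $k$ nested unresolved decisions.

Resets are what allow evidence about one prefix to accumulate. Without them, each list may be equally plausible under almost every hypothesis about the optimal policy. Appendix D constructs an instance where this happens.

## 4 Methods

The algorithms use a *$k$-list oracle*, which returns at most $k$ steps, including the first error if there is one. Lemma 6 obtains it from the localizer.

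### 4.1 Searching a Thought MDP

Let $B$ be a set of prefixes of equal length. Say that $v$ *branches from $u$ at $j$* if $v_{<j}=u_{<j}$ and $v_j\ne u_j$. Call $j$ a *fork* of $u\in B$ if some member of $B$ branches from $u$ there.

**Algorithm 1 (Fork search).** Start with $B$ containing only the empty prefix. For $h=1,\dots,H$:

1. Replace each member of $B$ by its $A$ one-step extensions.
2. While some $u\in B$ has at least $k$ forks, roll out any completion of $u$. Return it if it is rewarded. Otherwise request its list $S$, and do one of the following.
   - If some fork $j$ of $u$ is not in $S$, delete all members that branch from $u$ at $j$.
   - If every fork of $u$ is in $S$, delete $u$.

Finally, check the reward of every remaining member.

### 4.2 Planning in a Stochastic MDP

Fix a root state, and request all lists for trajectories that start there. The following procedure extends a history $u$ to the horizon. Its sample size $n$ is set in Appendix C.

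**Algorithm 2 ($\mathrm{Run}_j(u)$).**

1. If $j=0$ or $u$ is complete, finish $u$ with fixed arbitrary actions, request its list, and return the trajectory.
2. Otherwise let $h$ be the current time. For each action $y$, perform $n$ independent *trials*: reset to the end of $u$, play $y$, and call $\mathrm{Run}_{j-1}$.
3. Call $y$ *cleared* if some list requested during its trials, including in nested calls, omits $h$.
4. Reset to the end of $u$. If some action is cleared, play one and continue with $\mathrm{Run}_j$. Otherwise play the action with the largest mean trial return and continue with $\mathrm{Run}_{j-1}$. This step uses a fresh transition.

### 4.3 Turning Verified Errors into a Policy

We use the halving method (Littlestone, 1988) on the learner's own states, as in interactive imitation learning (Ross and Bagnell, 2014). Keep a subset of $\Pi$, initially all of it, and act by plurality vote. Audit each episode with Algorithm 1 or 2. When the audit finds a suboptimal action, discard every policy that voted for it. Stop when enough consecutive episodes pass.

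## 5 Results for Other Feedback and Large Action Spaces

Let the localizer now return a signal from any finite set, such as a vector of scores. A *promise* is a family of nonempty closed sets of signal distributions $\mathcal P_1,\dots,\mathcal P_H$. When the first error is $h$, the signal's distribution must lie in $\mathcal P_h$. The *ambiguity* of the promise is the largest number of these sets that have a common element.

**Theorem 4 (Ambiguity determines complexity).** *Under a promise of ambiguity $k$, Theorems 1(a), 2, and 3(a) hold with this $k$, with a number of localizer calls that depends on the promise. Conversely, solving one prompt with probability $1/2$ requires $A^k/2$ rollouts in the worst case.*

| Promise about the reported step | Ambiguity |
|---|---|
| Exact with probability at least $\alpha$, otherwise arbitrary | $\min\{H,\lfloor1/\alpha\rfloor\}$ |
| Exact with probability at least $\alpha>0$, otherwise late | $1$ |
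| Exact or late by at most $d$ steps | $\min\{H,d+1\}$ |
| Within $d$ steps with probability at least $\alpha$ | at most $(2d+1)/\alpha$ |
| Never late, so the reset prefix is always clean | $H$ |

The last row is witnessed by always answering "step 1". The fraction of clean resets therefore gives no worst-case guarantee by itself.

Algorithm 1 also applies when thoughts can only be sampled, and when correctness of a step has a stricter meaning, such as logical validity.

**Corollary 5.** *Let the* sound *prefixes be any prefix-closed family that contains the empty prefix and whose complete traces are rewarded. Suppose a base policy extends each incomplete sound prefix soundly with probability at least $q$. Suppose also that the localizer is $\alpha$-accurate for the first unsound step of failed traces. For fixed $\alpha$, a rewarded trace can be found with high probability from $\tilde O(Hq^{-k})$ rollouts, whatever the size of $\mathcal Y$.*

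## 6 Related Work

The question and the Thought MDP come from Samanta et al. (2026a,b). The closest theory is that of Wolf, Wies, and Shashua (2026), building on Shalev-Shwartz and Shashua (2025). They prove that an in-context search rule is efficient at any constant localization accuracy, provided that wrong answers fall after the first error. Their extensions allow a bounded delay or a bounded number of false accusations of each correct step. Their one-sided and delayed conditions correspond to the second and third rows above, although their reflections may depend on history. We allow correct steps to be accused indefinitely, prove lower bounds for all algorithms, and treat policy learning in stochastic MDPs.

Gains from exact step-level feedback are established by Liu et al. (2026), Mousavi-Hosseini and Erdogdu (2026), and Balcan et al. (2026). Rohatgi et al. (2025) use backtracking to tolerate an approximate value function. Our feedback carries no value estimate. Noisy search in graphs typically assumes that answers are right with probability above $1/2$ (Emamjomeh-Zadeh, Kempe, and Singhal, 2016), or that they point to one of several genuine targets (Deligkas, Mertzios, and Spirakis, 2017).

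Algorithm 2 borrows its recursion from sparse sampling (Kearns, Mansour, and Ng, 2002) and nested Monte Carlo search (Cazenave, 2009). The new ingredient is the clearing rule, which limits the recursion depth to $k$ while preserving near-optimality. Mhammedi, Foster, and Rakhlin (2024) obtain guarantees with resets under coverability and $Q^*$-realizability. Li (2026) shows that policy realizability with an exploratory reset distribution can still require exponentially many samples.

## 7 Limitations and Conclusion

We require accuracy on every erroneous trajectory and independence between calls. Average accuracy cannot replace the first condition. When there is one uniformly random solution, the answer "step 1" is right on at least a $1-1/A$ fraction of uniformly random failed traces and reveals nothing.

Our algorithms differ from SRPO, and we do not analyze its gradient dynamics. The plurality learner enumerates $\Pi$. We have not determined the optimal base of the exponent in Theorem 2, or whether Theorem 3(b) holds with a constant number of actions.

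Within this model, the role of localization quality is settled. With resets, accuracy $\alpha$ replaces the horizon in the exponent by $\lfloor1/\alpha\rfloor$. Without them, a localizer that is right half the time can be almost useless.

---

# Appendix

Appendix A gives three supporting lemmas. Appendices B–E prove Theorems 1–4 in order.

## A Supporting Lemmas

**Lemma 6 (Lists).** *If $k<H$, then $\lceil\ln(1/\delta')/(2\gamma^2)\rceil$ localizer calls give a list of at most $k$ steps that contains the first error, if there is one, with probability at least $1-\delta'$.*

*Proof.* List the steps with empirical frequency above $1/(k+1)$. There are at most $k$. The first error has probability at least $1/(k+1)+\gamma$ with $\gamma>0$, so Hoeffding's inequality applies. ∎

For $k=H$, use the list $[H]$. For the analysis, replace any list that misses $\ell$ by $\{\ell\}$. This gives a $k$-list oracle with independent calls. Taking $\delta'=\delta/N$, the replacement changes a run with at most $N$ requests with probability at most $\delta$. We use this oracle in all upper bounds and absorb constant multiples of $\delta$.

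**Lemma 7 (Small gaps give high return).** *For any $g\ge0$ and any history-dependent way of acting from $(x,h)$, the return $R$ satisfies*
$$\mathbb ER\ge V_h^*(x)-(H-h+1)g-\Pr(\text{some step has gap}>g).$$

*Proof.* Induct backward on $h$ and condition on the first action. If its gap exceeds $g$, the right side is nonpositive. Otherwise apply the hypothesis at the next state and use $Q_h^*(x,y)\ge V_h^*(x)-g$. ∎

**Lemma 8 (Plurality learning).** *Suppose an audit of an episode either returns a step of positive gap or correctly certifies that all its gaps are at most $g$. Let $K=\lfloor A\ln|\Pi|\rfloor+1$ and $M=\lceil\varepsilon^{-1}\ln(K/\delta)\rceil$. The method of Section 4.3, stopped after $M$ consecutive passes, uses at most $KM$ episodes, of which at most $A\ln|\Pi|$ fail the audit. With probability at least $1-\delta$, it returns a policy with $J(\hat\pi)\ge J^*-Hg-\varepsilon$.*

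*Proof.* A failed audit removes at least a $1/A$ fraction of the remaining policies and never removes $\pi^*$. This gives both counts and shows that at most $K$ plurality policies are tried. A policy that incurs a gap above $g$ with probability above $\varepsilon$ passes $M$ audits with probability at most $\delta/K$. Apply a union bound and Lemma 7. ∎

## B Proof and Tightness for Theorem 1

### B.1 Upper Bound

**Step 1: The invariant.** We show that $B$ remains nonempty and satisfies:

> Every clean prefix of a member of $B$ is a prefix of a clean member of $B$.

Expansion preserves this because each incomplete clean prefix has a clean child.

Suppose the algorithm deletes $u$. Its at least $k$ forks all lie in $S$, so they exhaust $S$. The first error of its completion therefore lies within $u$, and $u$ is not clean. Deleting it preserves the invariant.

Suppose instead that it deletes the members branching from $u$ at $j\notin S$. Let $w$ be a clean prefix of a survivor, and let $v$ be a clean member that extended $w$ before the deletion. If $v$ survives, we are done.

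Otherwise $v$ branches from $u$ at $j$. Then $|w|<j$, since if not, every member extending $w$ would have been deleted. The prefix $u_{<j}=v_{<j}$ is clean and $j$ is not the first error, so $u_{\le j}$ is clean. By the invariant, some clean member extends $u_{\le j}$. That member survives and extends $w$.

Applied to the empty prefix, the invariant shows that the final set contains a rewarded trace.

**Step 2: Counting rollouts.** After pruning, every member has at most $k-1$ forks. A walk down the prefix tree of $B$ that chooses children uniformly reaches each member with probability at least $A^{-(k-1)}$. Hence $|B|\le A^{k-1}$ after pruning and $|B|\le A^k$ after expansion.

Each failed rollout deletes a member, and each final check disposes of one. Each depth thus costs at most $A^k$ rollouts. Depths below $k$ cost none, which proves part (a). ∎

The algorithm may also start from a nonempty prefix. It succeeds if that prefix is clean, and Step 2 bounds its cost in either case.

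**Proof of Corollary 5.** Expand each member by $A$ independent samples from the base policy. The proof above applies with "sound" in place of "clean", unless some sound member receives no sound child. That event has probability at most $HA^{k-1}e^{-qA}$. For fixed $k$, a choice $A=O(q^{-1}\log(2H/(q\delta)))$ makes this at most $\delta$. ∎

### B.2 Tightness

**Construction.** Put $d=H-k+1$ and write a trace as $(w,z)\in\mathcal Y^{k-1}\times\mathcal Y^d$. Independently draw a uniform $w^*$ and, for every $w$, a uniform string $z^w$. Reward only $(w^*,z^{w^*})$.

On $(w,z)$, the localizer is uniform on $\{1,\dots,k-1\}\cup\{k-1+i\}$. Here $i$ is the first index with $z_i\ne z_i^w$, or $d$ if there is none. This set contains the first error, so the accuracy is $1/k\ge\alpha$.

**Analysis.** Reveal the whole set to the learner, and consider the run in which every reward is reported as zero. This run is independent of $w^*$ and matches the true run until success. Call $w$ *finished* if this run executes $(w,z^w)$, and let $F$ be the number of finished strings. The success probability is $\mathbb EF/A^{k-1}$.

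A rollout $(w,z)$ *tests* the value $z_i$ at cell $(w,i)$ if $z_{<i}=z^w_{<i}$. All feedback is determined by the outcomes of tests, which we reveal in order.

Fix a cell. Let $g_j$ be the probability that a $j$th distinct value is tested there after $j-1$ wrong ones. This test occurs and succeeds with probability $c_j=g_j/(A-j+1)$. It occurs and fails with probability $(A-j)c_j$. Since $g_{j+1}\le(A-j)c_j$, the sequence $c_j$ is nonincreasing. By Chebyshev's sum inequality, the expected number of failed tests at the cell is at least
$$\sum_{j=1}^A(A-j)c_j\ge\frac{A-1}{2}\sum_{j=1}^Ac_j\ge\frac A4\Pr(\text{the cell is solved}).$$

Each rollout has at most one failed test, and finishing $w$ solves $d$ cells. Hence $N\ge(Ad/4)\,\mathbb EF$. Success probability $1/2$ forces $N\ge dA^k/8$. ∎

## C Proof of Theorem 2

Fix $\theta\in(0,1/2]$, and set
$$\beta=2Ae^{-2n\theta^2},\qquad D_j(h)=(H-h+1)(\tau+\beta)+3j\theta.$$

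**Lemma 9.** *Let $u$ be an error-free history from the root to $(x,h)$, and let $O$ be a set of $k-j$ steps before $h$. Let $R$ be the return of $\mathrm{Run}_j(u)$ from time $h$ onward. Let $\mathcal E$ be the event that some list requested during this call, including in nested calls, omits an element of $O$. Then*
$$\mathbb E\bigl[V_h^*(x)-R-\mathbf 1_{\mathcal E}\bigr]\le D_j(h).$$

*Proof.* We induct on $j$ and, for each $j$, backward on $h$. The case $h=H+1$ is immediate.

For $j=0$ we have $|O|=k$. If the completed trajectory has an error, its list contains a step at or after $h$ and must omit an element of $O$. Lemma 7 with $g=\tau$ gives the claim.

For $j\ge1$, let $\mu_y$ be the expected return from time $h$ of one trial of $y$. Let $y^*$ be optimal, and let $\rho$ be the probability that one trial of $y^*$ requests a list omitting an element of $O\cup\{h\}$. Playing $y^*$ keeps the history error-free. The hypothesis for $j-1$ and $O\cup\{h\}$, averaged over the next state, gives
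$$\mu_{y^*}\ge V_h^*(x)-D_{j-1}(h+1)-\rho.\tag{1}$$

Call the trials at $u$ *misleading* if all their lists contain $O\cup\{h\}$ and the selected action $\hat y$ has
$$\mu_{\hat y}<V_h^*(x)-D_{j-1}(h+1)-3\theta.$$
If $\rho>\theta$, this has probability at most $(1-\theta)^n\le\beta$. If $\rho\le\theta$, then by (1) it requires some empirical mean to be off by more than $\theta$. By Hoeffding's inequality, that also has probability at most $\beta$.

Now condition on the trials. The conditional expectation of $V_h^*(x)-R-\mathbf 1_{\mathcal E}$ is at most $1$ if they are misleading. Otherwise one of three cases holds.

- Some list omitted an element of $O$. The expectation is at most $0$.
- The algorithm plays a cleared action. That action is not an error, since otherwise $h$ would be the first error of every trajectory in its trials and would be on every list. By induction, the expectation is at most $\tau+D_j(h+1)$.
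- All lists contained $O\cup\{h\}$. The continuation is distributed as a fresh trial of $\hat y$, so the expectation is at most $D_{j-1}(h+1)+3\theta=D_j(h+1)$.

The total is at most $\tau+D_j(h+1)+\beta=D_j(h)$. ∎

**Part (a).** For $\eta\in(0,1)$, take $\theta=\eta/(6k)$ and $n=\lceil\ln(4AH/\eta)/(2\theta^2)\rceil$. Lemma 9 with $j=k$ and $O=\emptyset$ shows that $\mathrm{Run}_k$ has expected return at least $V^*-H\tau-\eta$ from any root. Its expected return is at most $V^*$, because the transitions it executes are fresh.

The rollout counts satisfy $N_0=1$ and $N_j\le(AHn+1)N_{j-1}$. Since $k\le H$,
$$N_k\le(AHn+1)^k=(AH/\eta)^{O(k)}.$$
To estimate $Q_h^*(x,y)$, play $y$ and call $\mathrm{Run}_k$ with the next state as root and $\eta=\varepsilon/2$. Average $O(\varepsilon^{-2}\log(2/\delta))$ independent repetitions and apply Hoeffding's inequality.

**Part (b).** Audit an episode by applying part (a), with accuracy $\eta=\varepsilon/(8H)$, to every action at each of its states. The estimated gap $\max_y\hat Q(x_h,y)-\hat Q(x_h,y_h)$ is within $H\tau+2\eta$ of the true gap.

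Return a step if its estimated gap exceeds $H\tau+2\eta$. Such a step has positive gap. If there is none, all gaps are at most $g=2H\tau+4\eta$. Lemma 8 with accuracy $\varepsilon/2$ gives loss at most $2H^2\tau+\varepsilon$. A union bound over the at most $KMHA$ estimates gives the stated cost. ∎

## D Proof of Theorem 3

### D.1 Learning with Resets

Apply Lemma 8 with $g=0$. Rewarded episodes pass the audit. For a failed trace $y$, request its list $S$ and examine the elements $s\in S$ in increasing order, omitting the largest.

For each such $s$, run Algorithm 1 from $y_{\le s}$ with parameter $k-1$. Abort if a list omits $s$, and otherwise remove $s$ from each list. Declare $s$ *innocent* if the search aborts or succeeds.

If $s=\ell(y)$, neither can happen. If $s<\ell(y)$, the starting prefix is clean and the shortened lists are valid, so one of the two happens. Thus $\ell(y)$ is the first examined element that is not innocent, or the largest element if all are innocent.

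Each failed episode costs at most $(k-1)HA^{k-1}$ further rollouts, and there are at most $A\ln|\Pi|$ failed episodes. ∎

### D.2 The Lower Bound without Resets

We construct two-element lists that always contain the first error but whose distribution is almost independent of the optimal policy. Binary searches force every trace to contain pairs of steps that cannot both match that policy. The localizer reports those pairs.

**Policies.** Set
$$m=200n,\qquad N=4mn,\qquad T=2n+1,\qquad H=TN.$$
The horizon consists of $T$ phases, each with $n$ blocks of $4m$ steps. An action is a triple $y_h=(s_h,d_h,c_h)\in\{\pm\}\times\{\pm\}\times[H]$.

The actions in phase $t$ drive a binary search on $[2^n]$. Each block splits the current interval in half at a half-integer *cut*. The block has direction $+$ and keeps the upper half if at least $2m$ of its steps have $d_h=+$. Otherwise it has direction $-$ and keeps the lower half. Let $\hat\theta_t=\hat\theta_t(y)$ be the final point.

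For $\phi=(\theta,z)\in[2^n]^T\times[H]^H$, the policy $\pi_\phi$ plays at step $h$ of phase $t$
$$\bigl(\operatorname{sign}(\theta_{t-1}-\hat\theta_{t-1}),\ \operatorname{sign}(\theta_t-\text{current cut}),\ z_h\bigr).$$
Here $\operatorname{sign}(0)=+$, and the first coordinate is $+$ in phase 1. Let $\Pi=\{\pi_\phi\}$, so that $\log|\Pi|=O(H\log H)$. A step of $y$ *agrees* if $y_h=\pi_\phi(y_{<h})$.

**Rewards.** Draw $\phi$ uniformly, and let $\mu$ be uniform on $4^n$ prompts. Let $W_t\propto2^{-|t-n-1|}$ be a probability distribution on $[T]$. Consecutive weights differ by a factor of two, and $W_1=W_T\le2^{-n}$.

Independently for each prompt, draw a hidden phase $t_0\sim W$ and independent uniform steps $J_t$, one in each phase. Reward a trace exactly when it agrees at $J_t$ for all $t\ge t_0$. The first error is the first violated requirement. The policy $\pi_\phi$ is optimal at every state and has return $1$.

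Call $(\phi,y)$ *typical* if $\theta_t\ne\hat\theta_t$ for every $t$ and at most $n$ steps have $c_h=z_h$. For each fixed $y$,
$$\Pr_\phi(\text{not typical})\le T2^{-n}+\frac1{(n+1)!}\le(T+1)2^{-n}.\tag{2}$$

**Step 1: Conflicting steps.** From $y$ alone we define disjoint sets $X_t^+,X_t^-$ of $m$ steps each in phase $t$, called *anchors*. If both directions occur in the phase, let $X_t^\sigma$ be the first $m$ steps with $d_h=\sigma$ in the last block of direction $\sigma$. If only one direction occurs, form both sets from the first $2m$ steps of the last block that have that direction.

The last block of direction $+$ has cut $\hat\theta_t-\frac12$, and the last block of direction $-$ has cut $\hat\theta_t+\frac12$. Suppose $(\phi,y)$ is typical and put $\sigma_t=\operatorname{sign}(\theta_t-\hat\theta_t)$. If both directions occur, agreement in $X_t^\sigma$ implies $\sigma=\sigma_t$. If only one occurs, no anchor agrees, since agreement would force $\theta_t=\hat\theta_t$. Finally, an agreeing step $i$ of phase $t+1$ has $s_i=\sigma_t$. We obtain two properties:

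- **(P1)** No step of $X_t^{-\sigma_t}$ agrees.
- **(P2)** If step $i$ of phase $t+1$ agrees, then no step of $X_t^{-s_i}$ agrees.

**Step 2: The law of the first error.** Fix a typical $(\phi,y)$. Let $p_i$ be the probability, over the hidden variables of a fresh prompt, that the first error is $i$. Let $a_t\le n$ count the agreeing steps in phase $t$. Define
$$u_t=W_t/N,\qquad e_0=0,\qquad\rho_t=W_t+e_{t-1},\qquad e_t=\rho_ta_t/N.$$
Thus $\rho_t$ is the probability that $t_0\le t$ and no error precedes phase $t$. In that phase, $p_i=0$ at agreeing steps and $p_i=v_t:=\rho_t/N$ at the others.

By induction $\rho_t\le2W_t$, because $e_{t-1}\le2W_{t-1}n/N\le4nu_t\le W_t$. Consequently
$$e_{t-1}\le4nu_t,\qquad u_t\le v_t\le(1+1/m)u_t,\qquad\sum_{i\in\text{phase }t}p_i=W_t+e_{t-1}-e_t.\tag{3}$$

**Step 3: A measure on pairs that does not depend on $\phi$.** For every $y$, define $\nu_y$ as the sum of two parts.

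First, each step $i$ of a phase $t\ge2$ has a *star* of mass $\omega_i$, spread uniformly over the pairs $\{i,j\}$ with $j\in X_{t-1}^{-s_i}$. Set $\omega_i=u_t/16$ if $i$ is an anchor and $\omega_i=(1+1/m)u_t$ otherwise. The stars of phase $t$ have total mass
$$\Omega_t=W_t-(15m/8-4n+2)u_t.$$

Second, put $\kappa_t=mu_{t+1}/16$, which is at most $mu_t/8$. For $2\le t<T$, spread the positive mass
$$\Gamma_t=W_t-\Omega_t+\kappa_{t-1}-\kappa_t$$
uniformly over the pairs in $X_t^+\times X_t^-$.

The total mass is $|\nu_y|=1-W_1-W_T+\kappa_1+\Omega_T-\kappa_{T-1}$. Since $\kappa_1\le W_1$ and $\kappa_{T-1}\le\Omega_T\le W_T$,
$$1-2^{1-n}\le|\nu_y|\le1.\tag{4}$$

**Step 4: Matching pairs to first errors.**

**Lemma 10.** *For typical $(\phi,y)$ there are numbers $f(i,S)\ge0$, for $i\in S$, such that*
$$\sum_{i\in S}f(i,S)=\nu_y(S)\quad\text{for every }S,\qquad\sum_{S\ni i}f(i,S)\le p_i\quad\text{for every }i.$$

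*Proof.* We divide the mass of each pair between its two endpoints.

*Dividing one star.* Suppose $b\le n$ of the $m$ anchors joined to $i$ agree. Let $i$ keep an amount $\lambda_i$ and pass the rest equally to the $m-b$ disagreeing anchors. This is feasible whenever $\omega_ib/m\le\lambda_i\le\omega_i$. In particular, any $\lambda_i\in[\omega_i/2,\omega_i]$ is feasible. If $i$ agrees, then $b=0$ by (P2), so $\lambda_i=0$ is feasible.

*Dividing the stars of phase $t\ge2$.* Agreeing steps keep $0$. Disagreeing non-anchors keep $v_t$, which is feasible by (3). Every non-anchor has now received exactly $p_i$. Together, the non-anchors pass back an amount $g_t$ satisfying
$$0\le g_t\le Nu_t/m+2nu_t=6nu_t.$$

The disagreeing anchors, which number between $2m-n$ and $2m$, keep equal shares of $mu_t/16+g_t+e_{t-1}$. Each share is at least $u_t/32$ and at most
$$\frac{m/16+10n}{2m-n}\,u_t\le\frac{u_t}{16},$$
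so it is feasible. The anchors' stars have total mass $mu_t/8$. The total passed back to phase $t-1$ is therefore
$$g_t+mu_t/8-(mu_t/16+g_t+e_{t-1})=\kappa_{t-1}-e_{t-1}.\tag{5}$$

*Remaining capacity.* For an anchor $j$ in phase $t$, let $b_j$ be $p_j$ minus the mass assigned to $j$ so far. Agreeing anchors have $b_j=0$. A disagreeing anchor has received at most $u_t/16$ from its own star and at most $\kappa_t/(m-n)\le3u_t/16$ from the next phase, where these exist. Hence it has
$$3u_t/4\le b_j\le(1+1/m)u_t.\tag{6}$$
By (P1) and the equal sharing, $b_j$ is constant on $X_t^{-\sigma_t}$.

For $2\le t<T$, equations (3) and (5) give
$$\sum_{j\in X_t^+\cup X_t^-}b_j=(W_t+e_{t-1}-e_t)-(\Omega_t-\kappa_{t-1}+e_{t-1})-(\kappa_t-e_t)=\Gamma_t.$$

*Dividing the anchor pairs.* By (6), $\Gamma_t\ge\frac34(2m-n)u_t\ge(m+1)u_t$, so every $b_j$ is at most $\Gamma_t/m$. Each pair in $X_t^+\times X_t^-$ has mass $\Gamma_t/m^2$. Give $b_j/m$ to its endpoint $j\in X_t^{\sigma_t}$ and the rest to its other endpoint.

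Every $j\in X_t^{\sigma_t}$ receives $b_j$. The members of $X_t^{-\sigma_t}$ receive equal amounts, whose sum is their total remaining capacity. Each of them therefore also receives exactly its remaining capacity. ∎

**Step 5: The localizer and the coupling.** For each prompt and failed trace $y$ with first error $i$, draw a list once, independently, as part of the instance. If $(\phi,y)$ is typical, choose each pair $S\ni i$ with probability $f(i,S)/p_i$, and choose $\{i\}$ with the remaining probability. If it is not typical, choose $\{i\}$. Rewarded traces get the list $\{1\}$.

Each localizer call returns a uniform element of the list, so the localizer is $\frac12$-accurate. We may reveal the whole list to the learner.

For typical $(\phi,y)$ and a previously unseen prompt, Lemma 10 shows that reward zero and the pair $S$ are observed with probability $\nu_y(S)$. By (4), the observation is within total variation distance $2^{1-n}$ of a *reference observation*, consisting of reward zero and a list drawn from $\nu_y/|\nu_y|$.

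Count one evaluation of $\hat\pi$ as an additional episode, making $E\le2^{n/2}$ episodes in all. Couple the true run to a run that receives only reference observations. In the reference run, every trace is independent of $\phi$, so (2) applies. The runs can separate only through a repeated prompt, an atypical trace, or a failed coupling of observations. The probability of any of these is at most
$$E^24^{-n}+E(T+1)2^{-n}+E\,2^{1-n}\le(2n+5)2^{-n/2}.$$

The reference run never receives a reward. This quantity therefore bounds $\mathbb EJ(\hat\pi)$ on average over instances, and hence on some fixed instance. ∎

## E Proof of Theorem 4

If $k=H$, use the list $[H]$. Otherwise, for a signal distribution $p$, consider the $(k+1)$st smallest of its total variation distances to $\mathcal P_1,\dots,\mathcal P_H$. This is a continuous function of $p$. It is positive because the sets are closed and no $k+1$ of them have a common element. By compactness it is at least some $2\gamma>0$.

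Call the localizer until the empirical distribution $\hat p$ is within $\gamma$ of the true one with probability $1-\delta'$. List every $h$ for which $\mathcal P_h$ is within $\gamma$ of $\hat p$. This list has at most $k$ elements and, on that event, contains the first error. It replaces Lemma 6 in all the upper bounds.

For the converse, choose $k$ steps whose sets share a distribution $p$. Reward exactly the traces that match a uniformly random password at those steps, and always emit signals from $p$. The promise holds because every first error is at one of the chosen steps. The signals are independent of the password, so $N$ rollouts find it with probability at most $N/A^k$. ∎
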